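# Covariate selection without a known link: an exact threshold for the variation of the baseline hazard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what survival data determine in the hazard regression model \(h(t,x)=\psi(\beta^\top x+f(t))\) when the covariates are discrete and the link \(\psi\) is only known to be increasing. We find the exact set of coefficient vectors compatible with the data, for every finite design, every \(\beta\) and every continuous \(f\). The set depends on \(f\) only through its oscillation \(L\). For all but at most one value of \(L\) it is a polyhedral cone, obtained by running a multidimensional Euclidean algorithm on the spacings of the linear predictor. This gives a necessary and sufficient condition for consistent covariate selection, and a sharp threshold in \(L\) for recovering the direction of \(\beta\). For two binary covariates the threshold is \(\max(|\beta_1|,|\beta_2|)-\gcd(|\beta_1|,|\beta_2|)\). For \(q\) binary covariates and typical coefficients it is \(3^{-q+o(q)}\). A penalized minimum distance procedure attains these limits.

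*Key words and phrases.* Fine–Wilf theorem, fully subtractive algorithm, partial identification, survival analysis.

## 1 Introduction

A regression model fixes a scale on which covariate effects add, and the outcome of covariate selection can depend on that scale. Three groups with doses 0, 1, 2 and constant hazards 1, 2, 4 need only a linear dose term on the logarithmic scale, but need a quadratic term as well on the additive scale. Such data cannot favor either description. If the hazards change over time, however, additivity has to hold at every time point, and the data begin to restrict the scale.

Bunea and McKeague (2005) gave a consistent method of selecting the components of \(x\) in the model

\[
h(t,x,z)=\psi(\beta^\top x+f(t)^\top z), \tag{1.1}
\]

with a known link \(\psi\). The exponential link includes the model of Cox (1972), and the identity link gives that of McKeague and Sasieni (1994). We ask when knowledge of \(\psi\) can be dispensed with. We take \(z\equiv1\), as in their numerical work, so that

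\[
h(t,x)=\psi(\beta^\top x+f(t)),\qquad 0\le t\le\tau, \tag{1.2}
\]

and suppose only that \(\psi\) is continuous and strictly increasing. The covariates take finitely many values, which is the delicate case (see Remark 1).

The answer is governed by \(L=\max f-\min f\). List the spacings between consecutive values of \(\beta^\top x\). Subtract the smallest positive spacing from the other positive spacings and from \(L\), and repeat for as long as \(L\) allows. If this process stops, the data determine the signs of the resulting contrasts and nothing more. If it never stops, they can determine ratios of certain contrasts exactly. For instance, suppose a Cox model holds for two binary covariates, with hazard ratios \(r_1,r_2>1\) and \(\log r_1/\log r_2\) irrational. Then \(\beta_1/\beta_2\) is identified without the link if and only if the largest value of the baseline hazard is at least \(\max(r_1,r_2)\) times the smallest.

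The standard theory for unknown links relies on continuous covariates. Single-index methods use a continuous covariate that enters linearly (Ichimura, 1993; Gørgens, 2006), and handle additional discrete covariates through an overlap condition (Horowitz and Härdle, 1996). Additive models with an unknown link use two components with continuous arguments (Horowitz, 2001; Horowitz and Mammen, 2007). In (1.2) time is the only continuous argument, and it enters nonparametrically.

Closer to our problem is work in which a discrete variable produces periodicities. This includes Fishburn (1981) on additive measurement, Abbring and Ridder (2015) on duration models, and D'Haultfœuille and Février (2015) on discrete instruments. Recently Tedesco (2026) used two incommensurable periods as a sufficient condition for identifying a copula generator. To our knowledge, none of this work gives the identified set for a general finite design observed over a bounded range.

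Our main tool comes from combinatorics. Fine and Wilf (1965) found how long an interval must be for two periods to interact, and Castelli et al. (1999) and Tijdeman and Zamboni (2003) treated more periods. The underlying *fully subtractive algorithm* also computes critical values in circle percolation (Meester and Nowicki, 1989) and the connecting thickness of discrete planes (Jamet and Toutant, 2009; Berthé et al., 2013). We adapt the reduction step of these papers. They ask when a graph is connected, whereas we need all the increments that an increasing function can have along its edges. When there are more cells than parameters, identification can occur far below the connectivity threshold.

Section 2 gives the identified set and a selection procedure that does not use the link. Section 3 finds the threshold for large factorial designs, and Section 4 works through examples. The longer proofs are in Section 5.

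## 2 Identification and selection

### 2.1 Preliminaries

Let \(T\) be a survival time with conditional hazard (1.2) given \(X\), and let \(C\le\tau\) be a censoring time. The data are \(n\) independent copies of \((\min(T,C),1(T\le C),X)\). Write \(I_0\) for the support of \(\beta\).

**CONDITIONS**

(A1) The support of \(X\) is a finite set \(\{x_0,\dots,x_m\}\) whose differences span \(\mathbb R^q\).

(A2) \(\psi:\mathbb R\to\mathbb R\) is continuous and strictly increasing, \(f\) is continuous, \(h>0\) and \(\beta\ne0\).

(A3) \(T\) and \(C\) are independent given \(X\), and \(P(C=\tau\mid X)>0\).

The excluded case \(\beta=0\) is always identified, since it means that all the hazards coincide.

Under these conditions the distribution of the data determines \(h\). The *identified set* consists of all \(\gamma\in\mathbb R^q\) such that \(h(t,x)=\tilde\psi(\gamma^\top x+\tilde f(t))\) for some triple \((\gamma,\tilde\psi,\tilde f)\) satisfying A2.

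By Lemma 1 below, this set depends on \((\psi,f)\) only through \(L\), and it decreases as \(L\) grows. We denote it by \(\mathcal B(L)\). It always contains the ray \(\{c\beta:c>0\}\), and we put

\[
L^*=\inf\{L\ge0:\mathcal B(L)\text{ equals this ray}\}.
\]

### 2.2 The identified set

Number the support points so that \(b_j=\beta^\top x_j\) is nondecreasing, and set \(v_j^0=x_j-x_{j-1}\) for \(1\le j\le m\). At stage \(k\), call the numbers \(d_j^k=\beta^\top v_j^k\ge0\) the *gaps*. Choose an index \(i_k\) with the smallest positive gap, breaking ties arbitrarily. The vector \(u_k=v_{i_k}^k\) is the *pivot*, and its gap is denoted by \(\delta_k\). Define

\[
v_j^{k+1}=\begin{cases}v_j^k-u_k,& j\ne i_k\text{ and }d_j^k>0,\\ v_j^k,&\text{otherwise.}\end{cases} \tag{2.1}
\]

Finally, put

\[
s_k=\sum_{l<k}\delta_l,\qquad s=\lim_k s_k,\qquad L_k=L-s_k,\qquad d_j^\infty=\lim_k d_j^k .
\]

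The additive group generated by the gaps is the same at every stage. While at least two gaps are positive, the sum of the gaps falls by at least \(\delta_k\) at stage \(k\). Hence there are two possibilities.

- If the gaps are *commensurable*, that is, integer multiples of one number, there is a first stage \(k^*\) with only one positive gap, and \(s=\infty\).
- Otherwise at least two gaps are positive at every stage, \(s\le b_m-b_0\), and \(\delta_k\to0\).

**Theorem 1** *Assume A1–A3.*

*(a) If \(s_k\le L<s_{k+1}\), then \(\gamma\in\mathcal B(L)\) if and only if*

\[
\operatorname{sgn}(\gamma^\top v_j^k)=\operatorname{sgn}(d_j^k),\qquad j=1,\dots,m. \tag{2.2}
\]

*(b) If \(L>s\), take any \(k\) with \(\delta_k\le L-s\). Then \(\gamma\in\mathcal B(L)\) if and only if, for some \(c>0\),*

\[
\gamma^\top v_j^k=c\,d_j^k\ \text{ when }d_j^k\le L_k,\qquad \gamma^\top v_j^k>cL_k\ \text{ when }d_j^k>L_k. \tag{2.3}
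\]

*(c) If \(L=s\), then \(\gamma\in\mathcal B(L)\) if and only if (2.2) holds for all \(k\) and \(\operatorname{sgn}(\lim_k\gamma^\top v_j^k)=\operatorname{sgn}(d_j^\infty)\) for all \(j\).*

*In (a) and (b), every \(\gamma\in\mathcal B(L)\) is realized with \(\tilde\psi=\psi\circ\phi^{-1}\), where \(\phi\) is an increasing \(C^\infty\) diffeomorphism of \(\mathbb R\) with constant slope outside a compact set.*

In (2.3) we must have \(c=\gamma^\top u_k/\delta_k\). Thus, for \(L\ne s\), the set \(\mathcal B(L)\) is a polyhedral cone that is open in its linear span. Whether all its members have the same support is then a linear programming question. The last assertion of the theorem shows that assuming more derivatives does not shrink the cone.

Below, \(\gcd(a,b)\) is the largest real number of which \(a\) and \(b\) are integer multiples, and is zero if there is none.

**Corollary 1**

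1. *In a saturated design \((m=q)\), \(L^*=s_{k^*}\) if the gaps are commensurable, and \(L^*=s+\max_j d_j^\infty\) otherwise.*
2. *If \(m=q=2\), then \(L^*=d_1^0+d_2^0-\gcd(d_1^0,d_2^0)\).*
3. *If \(X\) has support \(\{0,1\}^2\), then \(L^*=\max(|\beta_1|,|\beta_2|)-\gcd(|\beta_1|,|\beta_2|)\).*

*In parts 2 and 3, the direction of \(\beta\) is identified if and only if \(L\ge L^*\).*

The number in part 2 is the Fine–Wilf bound. For rationally independent gaps, the number in part 1 is the connecting thickness mentioned in the Introduction.

**Remark 1** Suppose instead that \(X\) has a compact support on which \(\beta^\top x\) takes infinitely many values, and that \(L>0\). Then no algorithm is needed. The identified set is given by (2.3), with \(L\) in place of \(L_k\) and with all differences \(v\) of support points having \(\beta^\top v\ge0\) in place of the \(v_j^k\). This is proved in Section 5.1.

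### 2.3 Consistent selection without the link

If two members of \(\mathcal B(L)\) have different supports, no selection procedure is consistent under both of the corresponding models, since they give the same distribution. Likewise, the direction of \(\beta\) cannot be estimated consistently when \(L<L^*\). We now show that for smooth models these are the only obstructions.

Let \(\mathcal F_R\) be the set of pairs of continuously differentiable functions \((\psi,f)\) such that \(|\psi(0)|\le R\), \(R^{-1}\le\psi'\le R\), \(|f|\le R\), \(|f'|\le R\), and \(\psi'\) and \(f'\) are \(R\)-Lipschitz. This set is compact under locally uniform convergence. We add one condition.

(A4) \(|\beta|=1\), and \((\psi,f)\in\mathcal F_R\) for a known \(R\).

Only the values of \(\psi\) on a bounded interval matter, so A4 allows the exponential link.

Let \(\hat\Lambda_j\) be the Nelson–Aalen estimator in the cell \(X=x_j\). For nonempty \(I\subseteq\{1,\dots,q\}\), define

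\[
M_n(I)=\min\ \max_{j}\ \sup_{t\le\tau}\Big|\hat\Lambda_j(t)-\int_0^t\tilde\psi(\gamma^\top x_j+\tilde f(y))\,dy\Big|,
\]

where the minimum is over \((\tilde\psi,\tilde f)\in\mathcal F_R\) and unit vectors \(\gamma\) supported in \(I\). Let \(\hat I\) minimize \(M_n(I)^2+\lambda_n|I|\). Let \(\hat\beta\) be a minimizing \(\gamma\) for \(I=\{1,\dots,q\}\).

**Theorem 2** *Assume A1–A4, and let \(\lambda_n\to0\) and \(n\lambda_n\to\infty\).*

1. *If all members of \(\mathcal B(L)\) have the same support, then \(P(\hat I=I_0)\to1\).*
2. *For every \(0\le\ell<L\), the distance from \(\hat\beta\) to \(\mathcal B(\ell)\) is \(O_P(n^{-1/2})\). In particular, \(\hat\beta-\beta=O_P(n^{-1/2})\) whenever \(L>L^*\).*

**Proof of part 1** Write \(\Lambda_j(t)=\int_0^th(y,x_j)\,dy\). Each cell has positive probability of being at risk at time \(\tau\), so

\[
\max_j\sup_{t\le\tau}|\hat\Lambda_j(t)-\Lambda_j(t)|=O_P(n^{-1/2}) \tag{2.4}
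\]

(Andersen et al., 1993, Theorem IV.1.2). Hence \(M_n(I_0)^2=O_P(1/n)\). Also, \(M_n(I)\) converges in probability to the quantity \(M(I)\) defined with \(\Lambda_j\) in place of \(\hat\Lambda_j\).

If \(I\supsetneq I_0\), the criterion at \(I\) exceeds that at \(I_0\) by at least \(\lambda_n-M_n(I_0)^2\). This is positive with probability tending to one.

If \(I\not\supseteq I_0\), then \(M(I)>0\), since otherwise compactness would give a member of \(\mathcal B(L)\) supported in \(I\). The criterion at \(I\) therefore has a positive limit, while that at \(I_0\) tends to zero. ∎

Part 2 is proved in Section 5.3. Its constants depend on the true model, and we make no claim about limit distributions or efficiency.

In the general model (1.1) with discrete \(Z\), each stratum has the form (1.2) with baseline \(f(t)^\top z\). It is thus sufficient that the conditions of Theorem 2 hold in one stratum. Our necessity statements concern only \(z\equiv1\).

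## 3 Factorial designs

Adding covariates adds parameters, but it also creates small gaps. The second effect dominates.

**Theorem 3** *Fix \(K\ge2\). Let \(X\) have support \(\{0,1,\dots,K-1\}^q\), and draw \(\beta\) from \(N(0,I_q)\). Then, as \(q\to\infty\),*

\[
q^{-1}\log L^*\to-\log(2K-1)\quad\text{in probability.}
\]

Since \(L^*\) is homogeneous in \(\beta\), the same holds for a uniformly distributed unit vector.

The proof shows that the transition is abrupt on the exponential scale. Take binary covariates and \(L=\theta^q\). If \(\theta<1/3\), then with probability tending to one the data determine only the ordering of the \(2^q\) cells. If \(\theta>1/3\), they determine the direction of \(\beta\) exactly. By comparison, overlap of the hazard ranges of all adjacent cells requires \(L\ge\min_j|\beta_j|\), which is of order \(1/q\).

## 4 Examples

*Two binary covariates.* Let \(\beta=(1,\sqrt2)\). Table 1 follows from Theorem 1(a) and Corollary 1. As \(L\) grows, the data reveal the continued fraction of \(\beta_2/\beta_1\) one step at a time.

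**Table 1.** Identified values of \(\gamma_2/\gamma_1\). The endpoints for \(L\) are rounded.

| \(L\) | \(\gamma_2/\gamma_1\) |
|---|---|
| [0, 0.414) | (1, ∞) |
| [0.414, 0.828) | (1, 2) |
| [0.828, 1) | (1, 3/2) |
| [1, 1.172) | (4/3, 3/2) |
| [1.172, 1.243) | (7/5, 3/2) |
| [1.243, 1.314) | (7/5, 10/7) |
| ⋮ | ⋮ |
| [√2, ∞) | {√2} |

*Selecting a quadratic term.* Let \(x=(u,u^2)\) for a dose \(u\) with three levels, and let \(\beta=(1,0)\). Below the threshold of Corollary 1 the identified cone is open, so \(I_0\) is identified exactly when \(L\ge L^*\). For doses 0, 10, 20 we get \(L^*=10\), and for doses 0, 10, 21 we get \(L^*=20\). Changing one dose by five percent doubles the variation needed for selection.

*Overlap is not sufficient.* Consider one factor with four levels and gaps \((d_1,d_2,d_3)=(1,\,1.1,\,1+\sqrt2/10)\). Adjacent hazard ranges overlap once \(L\ge1.142\). After one step the gaps are \((1,\,0.1,\,\sqrt2/10)\), and the first never supplies the pivot again. Thus \(s=1.1+\sqrt2/10\approx1.241\), \(d_1^\infty=2-s\) and \(L^*=2\). For \(s<L<2\), the ratio \((d_3-d_1)/(d_2-d_1)\) is identified exactly, but \(d_2/d_1\) is not.

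## 5 Proofs

After shifting the argument of \(\psi\), we may assume that the range of \(f\) is \([0,L]\).

Fix \(\gamma\). Let \(g\) be continuous and strictly increasing on \([0,\ell]\), with \(g(0)=0\). For a vector \(v\) with \(d=\beta^\top v\ge0\), say that \(g\) *fits* \(v\) on \([0,\ell]\) if

\[
g(w+d)-g(w)=\gamma^\top v\quad\text{for }0\le w\le\ell-d,\qquad\text{when }d\le\ell, \tag{5.1}
\]
\[
\gamma^\top v>g(\ell),\qquad\text{when }d>\ell. \tag{5.2}
\]

In either case \(\gamma^\top v\) has the same sign as \(d\). Fitting is preserved when \(g\) is restricted to a shorter interval \([0,\ell']\). A *stage \(k\) witness* is a function that fits \(v_1^k,\dots,v_m^k\) on \([0,L_k]\).

### 5.1 Proof of Theorem 1

Lemma 1 converts identification into the existence of a witness. Lemma 2 carries witnesses through the algorithm.

**Lemma 1** *A vector \(\gamma\) is in the identified set if and only if it has a stage 0 witness. In that case there is a witness that fits every difference \(v\) of support points with \(\beta^\top v\ge0\).*

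**Proof** Suppose that \((\gamma,\tilde\psi,\tilde f)\) gives the hazard \(h\). Then \(\phi=\tilde\psi^{-1}\circ\psi\) is defined, continuous and strictly increasing on \(U=\bigcup_j[b_j,b_j+L]\), and \(\phi(b_j+f(t))=\gamma^\top x_j+\tilde f(t)\). With \(g(w)=\phi(b_0+w)-\phi(b_0)\), this gives

\[
\phi(b_j+w)=\phi(b_0)+\gamma^\top(x_j-x_0)+g(w),\qquad 0\le w\le L.
\]

Let \(v=x_j-x_i\) have \(d=b_j-b_i\ge0\). If \(d\le L\), the equality \(b_j+w=b_i+(w+d)\) yields (5.1). If \(d>L\), the inequality \(b_j>b_i+L\) yields (5.2).

Conversely, given a witness \(g\), put \(\phi(b_j+w)=\gamma^\top x_j+g(w)\). By (5.1), these definitions agree where consecutive intervals overlap. They then agree on all overlaps, because a point lying in two of the intervals lies in every interval between them. By (5.2), \(\phi\) increases strictly across the holes of \(U\). Extend \(\phi\) to an increasing homeomorphism of \(\mathbb R\), and take \(\tilde\psi=\psi\circ\phi^{-1}\) and \(\tilde f=g\circ f\). ∎

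**Lemma 2** *Let \(L\ge s_{k+1}\). Every stage \(k\) witness restricts to a stage \(k+1\) witness, and every stage \(k+1\) witness extends to a stage \(k\) witness.*

**Proof** Write \(u=u_k\), \(\delta=\delta_k\), \(\ell=L_k\) and \(\ell'=\ell-\delta\ge0\). Fitting the pivot on \([0,\ell]\) means that

\[
g(w+\delta)=g(w)+\gamma^\top u,\qquad 0\le w\le\ell'. \tag{5.3}
\]

We first show that a function on \([0,\ell']\) has a continuous, strictly increasing extension satisfying (5.3) if and only if it fits \(u\) on \([0,\ell']\). Equation (5.3) prescribes the extension on \([\delta,\ell]\). If \(\delta\le\ell'\), this prescription agrees with the given function on \([\delta,\ell']\) exactly when (5.1) holds for \(u\) on \([0,\ell']\). If \(\delta>\ell'\), the hole \((\ell',\delta)\) can be filled exactly when \(\gamma^\top u>g(\ell')\), which is (5.2).

Now assume (5.3), and let \(v\) be any other vector in the list with gap \(d\ge\delta\). Then \(g(\ell)=g(\ell')+\gamma^\top u\), and

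\[
g(w+d)=g(w+d-\delta)+\gamma^\top u,\qquad 0\le w\le\ell-d=\ell'-(d-\delta).
\]

So \(g\) fits \(v\) on \([0,\ell]\) if and only if it fits \(v-u\) on \([0,\ell']\). For a vector with gap zero, the condition at both stages is \(\gamma^\top v=0\). ∎

**Proof of (a).** By the lemmas, \(\gamma\in\mathcal B(L)\) if and only if it has a stage \(k\) witness. Any such witness implies (2.2). Conversely, every positive gap exceeds \(L_k\), since \(L_k<\delta_k\). So under (2.2), the function \(g(w)=cw\) is a witness for small enough \(c>0\).

**Proof of (b).** Let \(g\) be a stage 0 witness. By Lemma 2, it satisfies (5.3) at every stage \(l\). Hence \(g(w)=c_lw\) at all multiples of \(\delta_l\) in \([0,L-s]\), where \(c_l=\gamma^\top u_l/\delta_l\). Since \(\delta_l\to0\), continuity gives \(c_l\to c=g(L-s)/(L-s)>0\), and \(g(w)=cw\) on \([0,L-s]\).

If \(\delta_k\le L-s\), then \(c_k=c\), and (5.3) extends the equality \(g(w)=cw\) to \([0,L_k]\). This gives (2.3). Conversely, (2.3) says that \(g(w)=cw\) is a stage \(k\) witness.

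**Proof of (c).** Here \(L_k=\sum_{l\ge k}\delta_l\to0\). Let \(J=\{j:d_j^\infty=0\}\). A gap falls by at most \(\delta_l\) at stage \(l\), so \(d_j^k\le L_k\) for \(j\in J\). Choose \(k_0\) such that \(L_{k_0}<d_j^\infty\) for all \(j\notin J\). For \(k\ge k_0\), every pivot index lies in \(J\), and every vector with index outside \(J\) is reduced by (2.1).

Suppose \(g\) is a witness. Then (2.2) holds at every stage. For \(j\in J\), we have \(\gamma^\top v_j^k=g(d_j^k)\to0\). For \(j\notin J\), the number \(\gamma^\top v_j^k-g(L_k)\) is positive, and by (5.3) it is the same for all \(k\ge k_0\). So \(\gamma^\top v_j^k\) has a positive limit.

Conversely, assume the sign conditions. By Lemma 2 it suffices to construct a stage \(k_0\) witness, so we renumber the stages to make \(k_0=0\). Put \(\tilde\delta_k=\gamma^\top u_k>0\) and \(\tilde L_k=\sum_{l\ge k}\tilde\delta_l\). These sums are finite, because \(\sum_j\gamma^\top v_j^k\ge0\) falls by at least \(\tilde\delta_k\) at stage \(k\).

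Since \(u_k=v_{i_k}^{k+1}\) and \(i_k\in J\), we have \(\delta_k\le L_{k+1}\), and in the same way \(\tilde\delta_k\le\tilde L_{k+1}\). Thus \([0,L_k]=[0,L_{k+1}]\cup(\delta_k+[0,L_{k+1}])\). It follows that the finite sums \(\sum_{l\in F}\delta_l\) are dense in \([0,L_0]\). Likewise, the sums \(\sum_{l\in F}\tilde\delta_l\) are dense in \([0,\tilde L_0]\).

The argument for (a), applied with the length \(s_k\), gives a function \(g_k\) that fits all \(v_j^0\) on \([0,s_k]\). Repeated use of (5.3) shows that

\[
g_k\Big(\sum_{l\in F}\delta_l\Big)=\sum_{l\in F}\tilde\delta_l,\qquad F\subseteq\{0,\dots,k-1\}.
\]

So the map \(\sum_F\delta_l\mapsto\sum_F\tilde\delta_l\) is well defined and strictly increasing. By density, it extends to an increasing homeomorphism \(g:[0,L_0]\to[0,\tilde L_0]\). By monotonicity, \(g_k\to g\) pointwise on \([0,L_0)\).

Passing to the limit and using continuity gives (5.1) whenever \(d_j^0<L_0\). If \(d_j^0=L_0\), then \(j\in J\) and the \(j\)th vector is reduced at every stage, so \(\gamma^\top v_j^0=\tilde L_0=g(L_0)\). If \(j\notin J\), then \(\gamma^\top v_j^0=\tilde L_0+\lim_k\gamma^\top v_j^k>g(L_0)\). Hence \(g\) is a witness.

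**Smoothness.** In (a) and (b), the construction starts from a linear witness of slope \(c\) and applies Lemmas 2 and 1 finitely many times. Fill each hole by a \(C^\infty\) function that has positive derivative and has slope \(c\) near both ends of the hole. Every function in the construction then has slope \(c\) near its endpoints, so all junctions are smooth. Finally, extend \(\phi\) with slope \(c\) outside \([b_0,b_m+L]\). ∎

**Proof of Remark 1.** The first half of the proof of Lemma 1 applies unchanged. There are now differences with arbitrarily small positive gaps, so \(g\) is linear on \([0,L]\), as in (b). This proves necessity.

Conversely, define \(\phi(\beta^\top x+w)=\gamma^\top x+cw\). The set \(U\) is a finite union of closed intervals. Within each, the values of \(\beta^\top x\) are joined by steps of length at most \(L\), so the equalities make \(\phi\) well defined and affine there. The inequalities make it increase across the holes. Now conclude as in Lemma 1. ∎

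### 5.2 Proof of Corollary 1

We begin with an elementary identity, which is also used in the next two subsections.

**Lemma 3** *For a continuous function \(g\), put \(Q_v(w)=g(w+\beta^\top v)-g(w)-\gamma^\top v\). Let \(a=\beta^\top u\ge0\) and \(b=\beta^\top v\ge0\). If \(g\) is defined on \([y,y+a+b]\), then*

\[
a\,\gamma^\top v-b\,\gamma^\top u=\int_0^bQ_u(y+w)\,dw-\int_0^aQ_v(y+w)\,dw. \tag{5.4}
\]

*In particular, if \(g\) fits \(u\) and \(v\) on \([0,\ell]\) and \(a+b\le\ell\), then \(a\,\gamma^\top v=b\,\gamma^\top u\).*

**Proof** Let \(G'=g\). In each integral, the terms involving \(g\) contribute \(G(y+a+b)-G(y+a)-G(y+b)+G(y)\), so they cancel. For the last assertion take \(y=0\). ∎

**Proof of Corollary 1.** When \(m=q\), the vectors \(v_j^k\) form a basis at every stage. The dimension of the cone (2.2) is then the number of positive gaps, which settles the commensurable case.

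In the other case, this dimension is at least two for \(L<s\). For \(L>s\), the cone (2.3) has dimension \(1+\#\{j:d_j^k>L_k\}\). If \(d_j^\infty=0\), then eventually \(d_j^k<L_k\). If \(d_j^\infty>0\), then eventually \(L_k-d_j^k=L-s-d_j^\infty\). So the dimension is \(1+\#\{j:d_j^\infty>L-s\}\), which proves part 1.

With two gaps, \(d_1^k+d_2^k=d_1^0+d_2^0-s_k\) up to and including the first stage at which one of them vanishes. In the commensurable case, the remaining gap is the greatest common divisor, and (a) gives identification at \(L=s_{k^*}\). Otherwise both gaps tend to zero: if one had a positive limit, the other would eventually always supply the pivot and so be constant, contradicting \(\delta_k\to0\). Thus \(L^*=d_1^0+d_2^0\), and Lemma 3 gives identification at \(L=L^*\). This proves part 2.

For part 3, recode the covariates so that \(0\le\beta_1\le\beta_2\). In terms of the unit vectors, the initial list is \((e_1,e_2-e_1,e_1)\). The repeated vector adds no condition in Lemma 1, so part 2 applies with gaps \(\beta_1\) and \(\beta_2-\beta_1\). ∎

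### 5.3 Proof of Theorem 2, part 2

We repeat the reduction with approximate equalities. Consider a candidate \((\gamma,\tilde\psi,\tilde f)\) with \(|\gamma|=1\) and \((\tilde\psi,\tilde f)\in\mathcal F_R\). Let \(\tilde h(t,x)=\tilde\psi(\gamma^\top x+\tilde f(t))\) and

\[
\varepsilon=\max_j\sup_{t\le\tau}\Big|\int_0^t(h-\tilde h)(y,x_j)\,dy\Big|.
\]

Call a function \(F\), depending on the candidate, *small* on an open interval if \(|\int F\kappa|\le c_\kappa\varepsilon\) for each smooth \(\kappa\) compactly supported in that interval. The constant \(c_\kappa\) must not depend on the candidate.

Put \(\phi=\tilde\psi^{-1}\circ\psi\), \(g(w)=\phi(b_0+w)\) and \(E_j(w)=\phi(b_j+w)-g(w)-\gamma^\top(x_j-x_0)\). Then \(E_j(f(t))=\Delta_j(t)-\Delta_0(t)\), where

\[
\Delta_j=\tilde\psi^{-1}(h)-\tilde\psi^{-1}(\tilde h)=(h-\tilde h)\int_0^1(\tilde\psi^{-1})'\big(\tilde h+y(h-\tilde h)\big)\,dy
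\]

and the hazards are evaluated at \((t,x_j)\). The last integral is bounded and Lipschitz in \(t\), with constants depending only on \(R\).

Choose \(t_0,t_1\) with \(f(t_0)=0\) and \(f(t_1)=L\). Substitution, which does not require \(f\) to be monotone, gives

\[
\int_0^LE_j\kappa\,dw=\int_{t_0}^{t_1}(\Delta_j-\Delta_0)\,\kappa(f)f'\,dt.
\]

On the right, the differences \(h-\tilde h\) are multiplied by uniformly bounded and uniformly Lipschitz functions. Integration by parts shows that \(E_j\) is small on \((0,L)\).

With \(Q_v\) as in Lemma 3, direct calculation gives

\[
Q_{v_j^0}(w)=E_j(w)-E_{j-1}(w+d_j^0),\qquad Q_{v-u}(w)=Q_v(w)-Q_u\big(w+\beta^\top(v-u)\big).
\]

By induction along (2.1), \(Q_{v_j^k}\) is small on \((0,L_k-d_j^k)\) whenever this interval is nonempty.

Fix \(\ell<L\). Increasing \(\ell\) slightly if necessary, assume \(\ell\ne s\). There are two cases.

*Case \(s_k\le\ell<s_{k+1}\).* The span of \(\mathcal B(\ell)\) is defined by the equations \(\gamma^\top v_j^k=0\) for those \(j\) with \(d_j^k=0\). For such \(j\), the function \(Q_{v_j^k}\) is the constant \(-\gamma^\top v_j^k\), and it is small on the nonempty interval \((0,L_k)\). So \(\gamma^\top v_j^k=O(\varepsilon)\).

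*Case \(\ell>s\).* Take \(k\) with \(\delta_k<\min(\ell-s,L-\ell)\). The span is defined by the equations \(\delta_k\gamma^\top v_j^k=d_j^k\gamma^\top u_k\) for those \(j\) with \(d_j^k\le\ell-s_k\). For such \(j\), the interval \((0,L_k-d_j^k-\delta_k)\) is nonempty. Integrate (5.4), with \(u=u_k\) and \(v=v_j^k\), against a smooth probability density in \(y\) compactly supported in this interval. The resulting test functions for \(Q_u\) and \(Q_v\) are supported in \((0,L_k-\delta_k)\) and \((0,L_k-d_j^k)\), respectively. So each equation holds up to \(O(\varepsilon)\).

In both cases, \(\gamma\) is within \(O(\varepsilon)\) of the span of \(\mathcal B(\ell)\). For the fitted candidate, \(\varepsilon\) is at most twice the left side of (2.4), and so is \(O_P(n^{-1/2})\).

By compactness, \(\hat\beta\) approaches in probability the compact set of unit vectors that represent \(h\) exactly with a pair from \(\mathcal F_R\). That set lies in \(\mathcal B(\ell)\), which is open in its span. Hence the projection of \(\hat\beta\) onto the span lies in \(\mathcal B(\ell)\) with probability tending to one. This proves the first assertion. For the second, take \(\ell\in(L^*,L)\) and use \(|\hat\beta|=|\beta|=1\). ∎

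### 5.4 Proof of Theorem 3

Let \(\mathcal A=\{-(K-1),\dots,K-1\}\) and \(D=2K-1\). The differences of support points are exactly the vectors in \(\mathcal A^q\). Fix \(0<\epsilon<1\).

**Lower bound.** For nonzero \(v\in\mathcal A^q\), the variable \(\beta^\top v\) is normal with variance at least one, so \(P(|\beta^\top v|\le t)\le t\). By a union bound, all initial gaps exceed \(D^{-(1+\epsilon)q}\) with probability at least \(1-D^{-\epsilon q}\). On this event, Theorem 1(a) with \(k=0\) shows that \(\mathcal B(D^{-(1+\epsilon)q})\) is open. Hence \(L^*\ge D^{-(1+\epsilon)q}\) for \(q\ge2\).

**Upper bound.** Put \(N=D^{(1-\epsilon)q}\) and \(V=\{v\in\mathcal A^q:|\beta^\top v|<1/N\}\). If \(V\) spans \(\mathbb R^q\), Lemmas 1 and 3 show that every member of \(\mathcal B(2/N)\) is a positive multiple of \(\beta\), so \(L^*\le2/N\).

We show that, with probability tending to one, \(V\) spans modulo 2. It then contains \(q\) vectors with odd determinant, and so spans \(\mathbb R^q\). The method is Fourier inversion, as in random number partitioning (Karmarkar et al., 1986), with high moments used to control all parity classes at once.

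For \(S\subseteq\{1,\dots,q\}\), let \(\chi_S(v)=(-1)^{\sum_{j\in S}v_j}\). We must find, for each nonempty \(S\), a vector \(v\in V\) with \(\chi_S(v)=-1\).

Choose a real, even, smooth, compactly supported function \(\omega\) with \(\omega(0)=1\), such that \(\kappa(y)=\int\omega(\xi)e^{i\xi y}d\xi\) is nonpositive for \(|y|\ge1\). To obtain one, take a nonzero real even Schwartz function \(\kappa_0\) with compactly supported Fourier transform. Then take \(\kappa\) to be a positive multiple of \((1-y^2)\kappa_0(ay)^2\), with \(a\) large enough that its integral is positive.

Define

\[
\varphi(\theta)=D^{-1}\sum_{a\in\mathcal A}\cos(a\theta),\qquad \Pi_S(\xi)=\prod_{j=1}^q\varphi\big(\xi\beta_j+\pi1\{j\in S\}\big).
\]

Then

\[
ND^{-q}\sum_{v\in\mathcal A^q}(1-\chi_S(v))\,\kappa(N\beta^\top v)=\int\omega(\xi/N)\{\Pi_\emptyset(\xi)-\Pi_S(\xi)\}\,d\xi. \tag{5.5}
\]

If (5.5) is positive, the required \(v\) exists. We split the integral into three ranges. The positive constants \(c_1,c_2,\dots\) below do not depend on \(q\) or \(S\).

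*1. The range \(|\xi|\le q^{-1/4}\).* Since \(\varphi(0)=1\) and \(|\varphi(\pi)|=1/D\le1/3\), there is \(\theta_0>0\) with \(|\varphi(\theta+\pi)|\le\varphi(\theta)/2\) for \(|\theta|\le\theta_0\). With probability tending to one, \(\max_j|\beta_j|\le\theta_0q^{1/4}\) and \(|\beta|^2\le2q\).

On that event, \(\Pi_\emptyset-\Pi_S\ge\Pi_\emptyset/2\ge0\) throughout this range, for every nonempty \(S\). Also, \(\varphi(\theta)\ge1-K^2\theta^2/2\) gives \(\Pi_\emptyset(\xi)\ge1-K^2q\xi^2\). Since \(\omega(\xi/N)\ge1/2\) for large \(q\), this range contributes at least \(c_1q^{-1/2}\).

*2. The range \(q^{-1/4}<|\xi|\le q\).* The terms \(a=\pm1\) show that \(|\varphi(\theta)|\le1-D^{-1}\sin^2\theta\). Hence

\[
E\max_S|\Pi_S(\xi)|\le\Big(1-\frac{1-e^{-2\xi^2}}{2D}\Big)^q\le e^{-c_2\sqrt q}.
\]

This range contributes \(o_P(1/q)\), uniformly in \(S\).

*3. The range \(|\xi|>q\).* Let \(H_S=\int_{|\xi|>q}\omega(\xi/N)\Pi_S(\xi)\,d\xi\). Fix an even integer \(r\) with \((2/r)^{\epsilon/2}\le1/3\). Independence of the \(\beta_j\) gives

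\[
EH_S^r\le c_3\int_\Xi p(\xi)^q\,d\xi,\qquad p(\xi)=D^{-r}\sum_{a\in\mathcal A^r}e^{-(a^\top\xi)^2/2},
\]

where \(\Xi=\{\xi\in\mathbb R^r:q<|\xi_l|\le c_4N\text{ for all }l\}\).

For \(\xi\in\Xi\), let \(\mathcal E=\{a\in\mathcal A^r:|a^\top\xi|<q\}\). Let \(\eta=|\mathcal E|/D^r\), and let \(\rho\) be the dimension of the span of \(\mathcal E\). Since \(\eta\ge D^{-r}\) and \(p\le\eta+e^{-q^2/2}\), we have \(p^q\le2\eta^q\) for large \(q\). We claim that

\[
\eta\le D^{\rho-r}\qquad\text{and}\qquad\eta\le(2/r)^{1/2}. \tag{5.6}
\]

The first bound holds because the points of a \(\rho\)-dimensional subspace are determined by a suitable set of \(\rho\) coordinates.

For the second, we use the theorem of Erdős (1945): if \(|y_1|,\dots,|y_\nu|\ge1\), then at most \(\binom{\nu}{\lfloor\nu/2\rfloor}\) of the \(2^\nu\) sums \(\sum\pm y_l\) lie in any open interval of length two. Draw \(a\) uniformly from \(\mathcal A^r\), and condition on the absolute values of its entries. If \(\nu\) entries are nonzero, the conditional probability that \(a\in\mathcal E\) is at most \(2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}\le(\nu+1)^{-1/2}\). Here \(\nu\) is binomial with success probability at least \(2/3\), so \(E(\nu+1)^{-1}\le2/r\). Jensen's inequality gives the second bound.

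The number of possible sets \(\mathcal E\) depends only on \(r\) and \(K\). The part of \(\Xi\) corresponding to a given \(\mathcal E\) has volume at most \(c_5q^\rho N^{r-\rho}\), since \(\rho\) independent linear forms are bounded by \(q\) there. By the first bound in (5.6), \(N^{r-\rho}\le\eta^{-(1-\epsilon)q}\). The integral of \(p^q\) over this part is therefore at most \(2c_5q^r\eta^{\epsilon q}\). The second bound in (5.6) now yields

\[
EH_S^r\le c_6q^r(2/r)^{\epsilon q/2}\le c_6q^r3^{-q}.
\]

By Markov's inequality and a union bound,

\[
P\big(\max_S|H_S|>1/q\big)\le c_6q^{2r}(2/3)^q\to0.
\]

Combining the three ranges, with probability tending to one, (5.5) is at least \(c_1q^{-1/2}-3/q>0\) for all nonempty \(S\). Thus \(L^*\le2D^{-(1-\epsilon)q}\). Since \(\epsilon\) is arbitrary, the theorem follows. ∎
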